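\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{mdl}{Model}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gt}{\widetilde{g}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\sh}{\widehat{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hidden Integrality without the Semi-random Penalty:\\
Optimal Error Rates for Sub-Gaussian Mixtures in All Dimensions}
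\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider clustering $n$ points from a balanced mixture of $k$ sub-Gaussian distributions in $\R^d$, after an adversary has moved each point towards its center. For $n\gtrsim k(d+\log n)$, Fei and Chen bounded the error of a semidefinite programming (SDP) relaxation by the error of an oracle integer program, which is exponentially small in the signal-to-noise ratio $s$, plus a polynomial penalty $\widetilde O(kd/(ns^4))$. We show that the SDP really pays this penalty, and that a reweighted rounding of its solution does not.

For all sub-Gaussian noise and all $n,k,d$, the rounded solution has error $\exp(-\Omega(\I))$, where $\I=s^4/(8(s^2+2kd/n))$, as soon as $s^2\gtrsim k(1+\sqrt{d/n})$. If the noise norms concentrate within each cluster, as they do for Gaussian components with arbitrary covariances, and $s^2\gg k(1+\sqrt{d/n})$, then the error is $\exp(-(1-o(1))\I)$. This is the minimax exponent of the spherical Gaussian mixture with no adversary. If in addition $s^2\gg kd/n$, the error is controlled by an oracle whose noise is inflated by a factor $1+o(1)$, in place of the earlier factors $4$ and $8$.
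\end{abstract}

\section{Introduction}

We consider the task of recovering the labels of $n$ points in $\R^d$ drawn from a Sub-Gaussian Mixture Model (SGMM) with $k$ clusters of equal size. Its difficulty is governed by the signal-to-noise ratio (SNR) $s$, the smallest distance between two centers divided by the noise level. Two versions of the model are of interest:
\begin{itemize}
\item \textbf{Random:} the points are observed as they were drawn;
\item \textbf{Semi-random:} an adversary first inspects the sample and slides each point towards its own center by any amount \cite{AV}.
\end{itemize}

Fei and Chen \cite{FC} discovered that an SDP relaxation of $k$-means has a \emph{hidden integrality} property. In the random model its error is at most twice that of an Oracle Integer Program (IP), which knows the centers but sees four times the noise. Hence the error is $e^{-\Omega(s^2)}$. In the semi-random model their bound becomes
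\begin{equation}\label{eq:FC}
\text{error(SDP)}\le 2\cdot\text{error(IP with eight times the noise)}+\widetilde O\Big(\frac{kd}{ns^4}+e^{-s^4/C}\Big),
\end{equation}
provided that $s^2\gtrsim k$ and $n\gtrsim k(d+\log n)$. Here $\widetilde O$ hides a factor $\log(d+\log n)$.

The penalty $kd/(ns^4)$ destroys the exponential rate. It also appears in the analysis of Lloyd's algorithm by Awasthi and Vijayaraghavan \cite{AV}, who proved that locally optimal $k$-means clusterings can be forced to pay it. On that evidence, Fei and Chen suggested that their rate cannot be improved. In this paper we show that this is correct for the SDP solution, but not for the clustering problem.

\subsection{Our Contributions}

Our results are expressed through the two quantities
\begin{equation}\label{eq:PsiI}
\Psi:=k\Big(1+\sqrt{d/n}\Big),\qquad \I:=\frac{s^4}{8(s^2+2kd/n)}.
\end{equation}
Our basic assumption is $s^2\gtrsim\Psi$. It is weaker than the assumptions of \cite{FC} in either model, and it allows $d\gg n$.

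\subsubsection{The Penalty of the SDP}

We prove \eqref{eq:FC} with no sample size condition and no logarithmic factor (Theorem~\ref{thm:sdp}). We then exhibit an adversary that forces an SDP error of order $kd/(ns^4)$ (Theorem~\ref{thm:lower}).

\subsubsection{Removing the Penalty}

We give a polynomial-time rounding procedure that uses the SDP solution and the data, but needs neither the separation nor the noise level. For arbitrary sub-Gaussian noise and every adversary, its output $\sh$ satisfies (Theorem~\ref{thm:general})
\[
\text{error}(\sh)\le\exp(-\Omega(\I)).
\]
When $s^2\gtrsim kd/n$, this is the rate $e^{-\Omega(s^2)}$ that \cite{FC} obtains in the absence of the adversary.

Under a thin-shell condition, which covers Gaussian mixtures and the Stochastic Ball Model, the constants become sharp (Theorem~\ref{thm:sharp}). For any fixed $\eps>0$,
\[
\text{error}(\sh)\le e^{-(1-\eps)\I},\qquad
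\text{error}(\sh)\le C_\eps\cdot\text{error(IP with $1+\eps$ times the noise)}+e^{-s^2/\eps}.
\]
The first bound holds when $s^2\gg\Psi$, and the second when also $s^2\gg kd/n$.

\subsubsection{Directions Survive the Adversary}

Write the perturbed noise of point $i$ as $r_iu_i$, where $u_i$ is a unit vector. The adversary controls $r_i$ but not $u_i$. By choosing the radii it can aim the error of a cluster average at a few selected points, and this causes the penalty.

Suppose instead that we have estimates $\rho_i\approx r_i$ and average with probability weights $p_i=\kappa/\rho_i$. The error of this average is
\[
\sum_i p_ir_iu_i=\kappa\sum_iu_i+\sum_ip_i(r_i-\rho_i)u_i .
\]
The adversary cannot turn the first vector. The second lies in a small multiple of the convex hull of the vectors $\pm u_i$, so a union bound over $2n$ vertices controls it for all adversaries at once. The argument needs no symmetry of the noise. The remaining work is to estimate the radii in high dimension and to keep mislabeled points from capturing the weights.

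\subsection{Paper Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} gives the model and the algorithms, and Section~\ref{sec:main} states the results. They are proved in Sections~\ref{sec:proofsdp} and~\ref{sec:proofround}. Section~\ref{sec:conclusion} lists open questions, and the concentration inequalities are proved in the Appendix.

\section{Related Work}\label{sec:related}

SDP relaxations of $k$-means go back to Peng and Wei \cite{PW}. The balanced version used here and in \cite{FC} is related to that of Amini and Levina \cite{AL}.

The random model is well understood. Lu and Zhou \cite{LZ} obtained the exponent $s^2/8$ for Lloyd's algorithm in moderate dimension. Giraud and Verzelen \cite{GV} proved the rate $e^{-\Omega(\I)}$ for the Peng--Wei relaxation when $s^2\gtrsim\Psi$. For spherical Gaussians, Ndaoud \cite{Nd} identified the sharp exponent $\I$ for $k=2$ (see also \cite{AFW}), and X.~Chen and Yang \cite{CY21} found the cutoff for exact recovery. Most recently, J.~Chen and Yang \cite{CY26} showed that the Peng--Wei relaxation attains the exponent $\I$ for growing $k$, with a matching minimax lower bound. None of these results allows an adversary.

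The semi-random model was introduced in \cite{AV}. That paper and \cite{FC} are the closest to ours, and both of their bounds contain the term $kd/(ns^4)$.

We borrow several ideas. The proof of Theorem~\ref{thm:sdp} follows the projection and integrality argument of \cite{FC}, with a new bound on the noise. The adversary in Theorem~\ref{thm:lower} adapts the mean-shifting construction of \cite{AV}. Inverse-distance weights are those of Weiszfeld's iteration for the spatial median \cite{We}. Medians have been used for clustering with outliers \cite{JYK} and with elliptical noise \cite{ZZF}; in the latter setting the radii are independent of the directions, which is what our adversary violates. Deleting diagonal terms to remove a high-dimensional bias appears in \cite{CQ,Nd,AFW}. Tracking an iteration through a distance-weighted loss follows Gao and Zhang \cite{GZ}.

\section{Models and Algorithms}\label{sec:setup}

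\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\|\cdot\|_\op$ for the spectral norm. The $j$-th row of a matrix $Y$ is $Y_{j\bullet}$, and $e_i$ is the $i$-th standard basis vector. The symbol $\circ$ denotes the entrywise product. Absolute values and maxima of vectors are also taken entrywise. Unless stated otherwise, $C$ is a universal constant that may change between occurrences. A random vector $\xi$ is \emph{$\tau$-sub-Gaussian} if $\E e^{\ip{w}{\xi}}\le e^{\tau^2\|w\|^2/2}$ for all $w$.

\subsection{Semi-random Sub-Gaussian Mixture Model}

\begin{mdl}\label{mdl}
Let $n\ge4$ and $k\ge2$. Unknown labels $\sigma^*:[n]\to[k]$ define clusters $C_1^*,\dots,C_k^*$ of size $\ell:=n/k$, with unknown centers $\mu_1,\dots,\mu_k\in\R^d$. The vectors $g_1,\dots,g_n$ are independent and $\tau$-sub-Gaussian. An adversary who knows all of these picks $\alpha\in[0,1]^n$, and we observe
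\[
h_i=\mu_{\sigma^*(i)}+\gt_i,\qquad \gt_i:=\alpha_ig_i .
\]
\end{mdl}

The random model is the case $\alpha_i\equiv1$. Put $\Delta_{ab}:=\|\mu_a-\mu_b\|$, $\Delta:=\min_{a\ne b}\Delta_{ab}$ and $s:=\Delta/\tau$. For a labeling $\sh$, let $\err(\sh,\sigma^*)$ be the fraction of mislabeled points, minimized over permutations of $[k]$.

\subsection{Semidefinite Programming Relaxation}

With $A_{ij}:=\|h_i-h_j\|^2$, the relaxation studied in \cite{FC} is
\begin{equation}\label{eq:SDP}
\Yh\in\arg\min\big\{\ip{Y}{A}:\ Y\one=\ell\one,\ \operatorname{diag}(Y)=\one,\ Y\succeq0,\ Y\ge0\big\}.
\end{equation}
Feasible matrices have entries in $[0,1]$. Let $\mathcal F$ be the set of matrices in $\{0,1\}^{n\times k}$ with a single $1$ in each row, and let $F^*\in\mathcal F$ encode $\sigma^*$. Its $a$-th column is the indicator $\one_a$ of $C_a^*$. The target of the SDP is $Y^*:=F^*F^{*\top}$.

\subsection{Explicit Clustering}

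We first extract $k$ reliable groups from $\Yh$ by a variant of the ball rounding in \cite{FC}. Doubtful points are left unassigned.

\begin{alg}[Initial grouping]\label{alg:init}
Let $\mathcal B(i,x):=\{j:\|\Yh_{j\bullet}-\Yh_{i\bullet}\|_1\le x\}$.
\begin{enumerate}
\item Call $i$ \emph{popular} if $|\mathcal B(i,\ell/4)|>\ell/2$.
\item Greedily select a maximal set of popular points whose rows are pairwise more than $\ell$ apart in $\ell_1$ norm.
\item Output the sets $\mathcal B(i,\ell/2)$ for the selected points $i$.
\end{enumerate}
\end{alg}

For a probability vector $p\in\R^n$ and a point $j$, define the \emph{score}
\begin{equation}\label{eq:score}
D_j(p):=\frac1{Z_j(p)}\sum_{i,i'}p_ip_{i'}\ip{h_j-h_i}{h_j-h_{i'}},\qquad Z_j(p):=\sum_{i,i'}p_ip_{i'},
\end{equation}
where both sums run over the ordered pairs for which $i,i',j$ are distinct. This is a debiased squared distance from $h_j$ to $\sum_ip_ih_i$.

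\begin{alg}[Reweighted rounding, with an integer parameter $Q\ge10$]\label{alg:round}
Start from the sets $S_1,\dots,S_k$ of Algorithm~\ref{alg:init}. The \emph{levels} are the numbers $t\in\{1,2,4,\dots\}$ with $t\le\ell/Q^2$; there may be none. For each level, from the largest to the smallest, perform the following round.
\begin{enumerate}
\item For each $a$, let $\bar p^{\,a}$ be uniform on $S_a$. Set $\rho_i:=\sqrt{\max\{D_i(\bar p^{\,a}),0\}}$ for $i\in S_a$.
\item Let $\varrho_a$ be the $Qt$-th smallest of $(\rho_i)_{i\in S_a}$. Let $p^a$ be the probability vector on $S_a$ with $p_i^a\propto1/\max\{\rho_i,\varrho_a\}$. If $\varrho_a=0$, let $p^a$ be uniform on $\{i\in S_a:\rho_i=0\}$.
\item Propose for each $j\in[n]$ a label $a$ that minimizes $D_j(p^a)$.
\item If the proposal changes or newly assigns at most $3t$ labels, accept it and update $S_1,\dots,S_k$. Otherwise stop.
\end{enumerate}
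Output the current labeling $\sh$, with any unassigned points labeled arbitrarily.
\end{alg}

If Algorithm~\ref{alg:init} does not return $k$ disjoint sets, the output is arbitrary. If a round is undefined, we stop there.

\section{Main Results}\label{sec:main}

Each upper bound below holds, with the stated probability, simultaneously for all $\alpha\in[0,1]^n$ and all optimal solutions $\Yh$.

\subsection{Oracle Integer Program}

The Oracle IP with \emph{inflation} $\nu\ge1$ minimizes
\[
\mathrm{cost}_\nu(F):=\sum_{j,a}\|\mu_{\sigma^*(j)}+\nu\gt_j-\mu_a\|^2F_{ja}
\]
over $F\in\mathcal F$. As in \cite{FC}, its error is measured by
\[
\IP(\nu):=\max\big\{\|F-F^*\|_1/n:\ F\in\mathcal F,\ \mathrm{cost}_\nu(F)\le\mathrm{cost}_\nu(F^*)\big\}.
\]
This is nondecreasing in $\nu$. Theorems 1 and 4 of \cite{FC} use $\nu=4$ and $\nu=8$, respectively.

\subsection{Errors of SDP Relaxation and Oracle IP}

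\begin{thm}[IP bounds SDP in all dimensions]\label{thm:sdp}
There is a universal constant $C$ such that, under Model~\ref{mdl} with $s^2\ge C\Psi$, with probability at least $1-n^{-1}$,
\[
\frac{\|\Yh-Y^*\|_1}{\|Y^*\|_1}\le2\,\IP(3)+C\frac{kd}{ns^4}+e^{-s^4/C}.
\]
\end{thm}

The middle term has the correct order.

\begin{thm}[The SDP pays the penalty]\label{thm:lower}
There is a universal constant $C$ with the following property. Suppose that $g_i\sim N(0,\tau^2\Id)$, $\max_{a,b}\Delta_{ab}\le2\Delta$, $s^2\ge C\Psi$, $d\ge Cs^4$ and $kd/(ns^4)\ge e^{-s^2}$. Then with probability at least $1-n^{-1}-2e^{-\min\{n,d\}/C}$ there is an $\alpha$ for which every optimal solution satisfies
\[
\frac{\|\Yh-Y^*\|_1}{\|Y^*\|_1}\ge\frac{kd}{Cns^4}.
\]
\end{thm}

Both theorems are proved in Section~\ref{sec:proofsdp}.

\subsection{Robustness under Semi-random Model}

We now state our main results, which concern the output $\sh$ of Algorithm~\ref{alg:round}.

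\begin{thm}[Exponential rate with no penalty]\label{thm:general}
There are universal constants $Q_0$ and $C$ such that, under Model~\ref{mdl} with $Q\ge Q_0$ and $s^2\ge Q^2\Psi$, with probability at least $1-n^{-1}$,
\[
\err(\sh,\sigma^*)\le e^{-\I/C}.
\]
\end{thm}

For sharp constants we ask that the \emph{unperturbed} noise vectors of a cluster have similar lengths. With $R_a:=\frac1\ell\sum_{i\in C_a^*}\|g_i\|$, the \emph{thin-shell condition} is
\begin{equation}\label{eq:shell}
\frac1\ell\sum_{i\in C_a^*}\big|\,\|g_i\|-R_a\big|\le\frac{2\Delta}{Q}\qquad\text{for all }a\in[k].
\end{equation}
The radii $R_a$ are unknown and may differ between clusters. Let $\delta_{\rm sh}$ be the probability that \eqref{eq:shell} fails.

\begin{fact}\label{fact:shell}
If $g_i\sim N(0,\Sigma_{\sigma^*(i)})$ with $\Sigma_a\preceq\tau^2\Id$ for all $a$, and $s^2\ge Q^2\Psi$, then $\delta_{\rm sh}\le n^{-1}$.
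\end{fact}

\begin{thm}[Sharp hidden integrality and sharp exponent]\label{thm:sharp}
For each $\eps\in(0,1)$ there are constants $Q_\eps$ and $C_\eps$ such that the following hold under Model~\ref{mdl} with $Q\ge Q_\eps$ and $s^2\ge Q^2\Psi$.
\begin{enumerate}
\item[(a)] If also $s^2\ge Q^2kd/n$, then with probability at least $1-n^{-1}-\delta_{\rm sh}$,
\[
\err(\sh,\sigma^*)\le C_\eps\,\IP(1+\eps)+e^{-s^2/\eps}.
\]
\item[(b)] With probability at least $1-n^{-1}-\delta_{\rm sh}-4e^{-\eps\I/4}$,
\[
\err(\sh,\sigma^*)\le\exp\Big[-(1-\eps)\frac{s^4}{8(s^2+2kd/n)}\Big].
\]
\end{enumerate}
\end{thm}

Theorems~\ref{thm:general} and~\ref{thm:sharp} are proved in Section~\ref{sec:proofround}, and Fact~\ref{fact:shell} in Appendix~\ref{app:shell}.

\subsubsection{Consequences}

\textbf{Recovery with $\delta$-error.} By Theorem~\ref{thm:general}, for any sub-Gaussian noise the error is at most $\delta$ once
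\[
s^2\gtrsim\Psi+\log(1/\delta)+\sqrt{(kd/n)\log(1/\delta)}.
\]
The bounds of \cite{AV,FC} need $s^2\gtrsim\sqrt{kd/(n\delta)}$. The dependence on $1/\delta$ thus drops from polynomial to logarithmic.

\textbf{Exact recovery.} Take $\delta<1/n$. For example, when $k=O(1)$ and $d\asymp n$, it suffices that $s^2\gtrsim\log n$, whereas the earlier bounds need at least $s^2\gtrsim\sqrt n$.

\subsection{Stochastic Ball Model}

Rotationally invariant noise in the unit ball has the form $\alpha_ig_i$ with $g_i$ uniform on the unit sphere. Such a $g_i$ is $d^{-1/2}$-sub-Gaussian, and \eqref{eq:shell} holds surely. When $d\Delta^2\ge Q^2\Psi$, Theorem~\ref{thm:sharp}(b) therefore gives the error bound
\[
\exp\Big[-(1-\eps)\frac{d\Delta^4}{8(\Delta^2+2k/n)}\Big],
\]
even if the radii are chosen after the directions have been seen.

\subsection{Comparison with Existing Results}

\begin{center}\small
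\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & Adversary & Noise & Main conditions & Error\\
\hline\hline
\cite{FC} & no & sub-Gaussian & $s^2\gtrsim k+\frac{kd}n+\sqrt{\frac{kd\log n}n}$ & $e^{-s^2/C}$\\
\cite{GV} & no & sub-Gaussian & $s^2\gtrsim\Psi$ & $e^{-\I/C}$\\
\cite{CY26} & no & spherical Gaussian & $s^2\gg\Psi$, $k\ll\sqrt n$, $\Delta_{ab}\asymp\Delta$ & $e^{-(1-o(1))\I}$\\
\hline
\cite{AV} & yes & Gaussian & $s^2\gtrsim\min\{k,d\}\log n$, $n\ge k^4d^2$ & $\widetilde O(\frac{kd}{ns^4})$\\
\cite{FC} & yes & sub-Gaussian & $s^2\gtrsim k$, $n\gtrsim k(d+\log n)$ & $\widetilde O(\frac{kd}{ns^4}+e^{-s^2/C})$\\
\hline
Thm.~\ref{thm:general} & yes & sub-Gaussian & $s^2\gtrsim\Psi$ & $e^{-\I/C}$\\
Thm.~\ref{thm:sharp} & yes & thin shell & $s^2\gg\Psi$ & $e^{-(1-o(1))\I}$\\
\hline
\end{tabular}
\end{center}

For spherical Gaussian mixtures with no adversary and cluster sizes $(1+o(1))\ell$, the minimax expected error is at least $e^{-(1+o(1))\I}$ when $k\ll\I\ll\ell$ \cite[Theorem 2 and Remark 7]{CY26}. The high-probability bound in Theorem~\ref{thm:sharp}(b) has the same exponent, and this is the sense in which it is optimal. It does not conflict with the lower bound of \cite{AV}, because $\sh$ need not be a local optimum of $k$-means. We note that \cite{AV,GV,CY26} allow unequal cluster sizes, while we keep the balanced setting of \cite{FC}.

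\section{Proof of Theorems \ref{thm:sdp} and \ref{thm:lower}}\label{sec:proofsdp}

From now on we rescale so that $\tau=1$ and $\Delta=s$. Write $g_i=\bar r_iu_i$, where $\bar r_i:=\|g_i\|$ and $u_i$ is a unit vector (a fixed one if $g_i=0$). Put $r_i:=\alpha_i\bar r_i$, and let $V$ be the matrix with columns $u_i$. Define three $n\times n$ matrices with zero diagonal by
\[
K_{ji}:=\ip{g_j}{u_i},\qquad W^0_{ji}:=\ip{g_j}{g_i},\qquad W_{ji}:=\ip{\gt_j}{\gt_i}\qquad(i\ne j).
\]
Then $\|W\|_\op\le\|W^0\|_\op$, and
\begin{equation}\label{eq:WK}
Ww=\alpha\circ K(w\circ r)\qquad\text{for all }w\in\R^n.
\end{equation}
Let $\zeta_j:=\max_{a\ne b}|\ip{g_j}{\mu_a-\mu_b}|/\Delta_{ab}$. For real $t\in(0,n]$ put
\[
L_t:=\log\frac{enk}{t},\qquad \|z\|_{(t)}:=\max\Big\{\sum_jw_j|z_j|:\ 0\le w_j\le\frac1t,\ \sum_jw_j\le1\Big\}.
\]
This norm is nonincreasing in $t$. For integer $t$ it is the average of the $t$ largest $|z_j|$, and for $t\le1$ it is $\|z\|_\infty$. Finally, let
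\[
\|c\|_{[a]}^2:=\ell\sum_{i\in C_a^*}c_i^2+n\sum_{i\notin C_a^*}c_i^2 .
\]

The next proposition, proved in Appendix~\ref{app:event}, describes an event that does not involve $\alpha$.

\begin{prop}\label{prop:event}
With probability at least $1-n^{-2}$, the following hold for all $t\in(0,n]$.
\begin{enumerate}
\item[(E1)] $\|W^0\|_\op\le C\ell\Psi$.
\item[(E2)] $\|\bar r\|^2\le Cnd$, and for each $a$,
\[
\frac1\ell\sum_{i\in C_a^*}\bar r_i^2\le(\sqrt d+C\sqrt k)^2,\qquad\Big\|\sum_{i\in C_a^*}g_ig_i^\top\Big\|_\op\le C(\ell+d+\log n).
\]
\item[(E3)] $\|\zeta\|_{(t)}^2\le\|\zeta\circ\zeta\|_{(t)}\le CL_t$, and $\|Kf\|_{(t)}\le C\sqrt{L_t}\,\|f\|_1$ for all $f\in\R^n$.
\item[(E4)] Whenever $x^a=\kappa_a\one_a+c^a+f^a$ for $a\in[k]$, with $\kappa_a\in\R$ and $c^a,f^a\in\R^n$,
\[
\Big\|\max_a|Kx^a|\Big\|_{(t)}\le C\sqrt{L_t}\,\max_a\big(\|Vx^a\|+\|x^a\|+\|f^a\|_1\big)+C\Big(\frac1t\sum_a\|c^a\|_{[a]}^2\Big)^{1/2}.
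\]
\end{enumerate}
\end{prop}

We work on this event and fix an arbitrary $\alpha$. The proof of Theorem~\ref{thm:sdp} has three steps.

\subsection*{Step 1: basic identity}

For a feasible $Y$ define
\[
X:=\frac1\ell YF^*,\qquad\theta_j:=1-X_{j\sigma^*(j)},\qquad\theta:=\sum_j\theta_j,\qquad\Lambda:=\sum_{j,a}X_{ja}\Delta_{\sigma^*(j)a}^2 .
\]
The rows of $X$ are probability vectors, and $\|Y_{j\bullet}-\one_a^\top\|_1=2\ell(1-X_{ja})$. Hence
\[
\|Y-Y^*\|_1/\|Y^*\|_1=2\theta/n,\qquad\Lambda\ge\theta\Delta^2.
\]
The symmetric matrix $B:=Y-Y^*$ has zero diagonal and zero row sums. Put $\phi_{ja}:=\ip{\gt_j}{\mu_a-\mu_{\sigma^*(j)}}$. Expanding $A_{ij}$ gives
\begin{equation}\label{eq:gain}
\Phi(Y):=\frac1{2\ell}\ip{Y^*-Y}{A}=-\frac\Lambda2+2\sum_{j,a}X_{ja}\phi_{ja}+\frac1\ell\ip BW .
\end{equation}
The solution $\Yh$ maximizes $\Phi$, so $\Phi(\Yh)\ge0$.

\subsection*{Step 2: the noise term}

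The following lemma is proved in Section~\ref{sec:noise}.

\begin{lem}\label{lem:noise}
Every feasible $Y\ne Y^*$ satisfies $\frac1\ell\ip BW\le C\theta\big(\Psi+\sqrt{L_\theta}+\sqrt{kd/\theta}\big)$.
\end{lem}

By Cauchy--Schwarz and (E3),
\[
2\sum_{j,a}X_{ja}\phi_{ja}\le2\Big(\Lambda\sum_j\theta_j\zeta_j^2\Big)^{1/2}\le\frac\Lambda4+C\theta L_\theta.
\]
Since $\Delta^2$ is at least a large multiple of $\Psi$, we obtain for later use that every feasible $Y\neq Y^*$ satisfies
\begin{equation}\label{eq:gainbound}
\Phi(Y)\le-\frac\Lambda8+C\big(\theta L_\theta+\sqrt{kd\theta}\big).
\end{equation}

\subsection*{Step 3: from SDP to Oracle IP}

Take $Y=\Yh$ and assume $\theta>0$. Suppose first that the bound in Lemma~\ref{lem:noise} exceeds $\theta\Delta^2/6$. Then $\Delta^2\le C(\sqrt{L_\theta}+\sqrt{kd/\theta})$, so $\theta\le Ckd/\Delta^4$ or $\theta\le enk\,e^{-\Delta^4/C}$. The theorem follows in this case, because $\Delta^2$ is at least a large multiple of $k$.

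Otherwise $\frac1\ell\ip BW\le\Lambda/6$, and \eqref{eq:gain} gives $\sum_{j,a}X_{ja}(6\phi_{ja}-\Delta_{\sigma^*(j)a}^2)\ge0$. Therefore $\sum_j\theta_jy_j\ge0$, where
\[
y_j:=\max_{a\ne\sigma^*(j)}\big(6\phi_{ja}-\Delta_{\sigma^*(j)a}^2\big).
\]
Let $m:=\max\{1,\lfloor\theta\rfloor\}\ge\theta/2$. The weights $\theta_j/\theta$ sum to one and are at most $1/m$, so the $m$ largest $y_j$ have a nonnegative sum. Moving point $j$ to the label that attains $y_j$ lowers $\mathrm{cost}_3$ by exactly $y_j$. Moving these $m$ points shows that $\IP(3)\ge2m/n\ge\theta/n$. This proves Theorem~\ref{thm:sdp}.

\subsection{Proof of Lemma \ref{lem:noise}}\label{sec:noise}

Let $z:=\max_a|W\one_a|/\ell$. We apply \eqref{eq:WK} and (E4) with $x^a=c^a=\one_a\circ r/\ell$. By (E2), both $\|Vx^a\|^2$ and $\|x^a\|^2$ are at most $C(1+(d+\log n)/\ell)$, and $\sum_a\|c^a\|_{[a]}^2\le Ckd$. For $1\le t\le n$ we have $L_t\log n/\ell\le Ck$. Also $L_t\le n/t+k$, so $L_td/\ell\le kd/t+\Psi^2$. Hence
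\begin{equation}\label{eq:z}
\|z\|_{(t)}\le C\big(\Psi+\sqrt{L_t}+\sqrt{kd/t}\big).
\end{equation}
The bound for $t<1$ follows from the bound for $t=1$.

Let $P:=Y^*/\ell$, an orthogonal projection, and $P_\perp:=\Id-P$. Then
\[
\ip BW=\ip{P_\perp BP_\perp}{W}+2\ip{BP}{W}-\ip{PBP}{W}.
\]
The matrix $P_\perp BP_\perp=P_\perp YP_\perp$ is positive semidefinite with trace $n-\ip PY=\theta$. By (E1), the first term is at most $C\theta\ell\Psi$.

Next, $\ip{BP}{W}=\ip{X-F^*}{WF^*}$, and row $j$ of $X-F^*$ has $\ell_1$ norm $2\theta_j$. Thus
\[
|\ip{BP}{W}|\le2\ell\sum_j\theta_jz_j\le2\ell\theta\|z\|_{(\theta)}.
\]
The same bound holds for $\ip{PBP}{W}=\ip{P(X-F^*)}{WF^*}$: the $\theta_j$ are replaced by their cluster averages, which again lie in $[0,1]$ and sum to $\theta$. Now apply \eqref{eq:z}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $t:=\lfloor c_1d/\Delta^4\rfloor$ for a small universal $c_1\in(0,1)$. If the constant in the hypotheses is large enough in terms of $c_1$, then $1\le t\le\ell/2$ and
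\[
L_{kt}\le\log(2ek/c_1)+\Delta^2\le2\Delta^2.
\]
Fix sets $T_a\subset C_a^*$ of size $t$, with indices taken modulo $k$, and put $\xi_a:=\sum_{j\in T_{a-1}}g_j-\sum_{j\in T_a}g_j$. The adversary sets $\alpha_i=0$ if $i\in C_a^*\setminus T_a$ and $\ip{g_i}{\xi_a}<0$, and sets $\alpha_i=1$ otherwise.

Let $Y'$ be the cluster matrix of the partition into the sets $(C_a^*\setminus T_a)\cup T_{a-1}$. Then
\[
\ip{Y'-Y^*}{W}=2\sum_a\sum_{i\in C_a^*\setminus T_a}\max\{\ip{g_i}{\xi_a},0\}.
\]
Since $\xi_a\sim N(0,2t\,\Id)$, we have $\|\xi_a\|\ge\sqrt{td}$ for all $a$, except with probability $ke^{-d/16}\le e^{-d/32}$. Given the $\xi_a$, the numbers $\ip{g_i}{\xi_a}/\|\xi_a\|$ in this sum are independent standard Gaussians, and there are at least $n/2$ of them. By Gaussian concentration their positive parts sum to at least $n/10$, except with probability $e^{-n/C}$. So $\frac1\ell\ip{Y'-Y^*}{W}\ge k\sqrt{td}/5$.

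The matrix $Y'$ has $\theta\le2kt$. By (E3) and $\Delta_{ab}\le2\Delta$, the first two terms of \eqref{eq:gain} for $Y'$ are at most $Ckt\Delta^2\le C\sqrt{c_1}\,k\sqrt{td}$ in absolute value. For small $c_1$ we conclude that
\[
\Phi(\Yh)\ge\Phi(Y')\ge k\sqrt{td}/10.
\]
Suppose that $\Yh$ has $\theta=xkt$ with $0<x\le1$. Then \eqref{eq:gainbound} gives
\[
\Phi(\Yh)\le Cxkt\big(2\Delta^2+\log(1/x)\big)+C\sqrt x\,k\sqrt{td}\le C\sqrt x\,k\sqrt{td}.
\]
Hence $x\ge1/C$. In all cases $\theta\ge kt/C$, which proves the theorem. \qed

\section{Proof of Theorems \ref{thm:general} and \ref{thm:sharp}}\label{sec:proofround}

We remain on the event of Proposition~\ref{prop:event}, with $\alpha$ arbitrary. Put $\eta:=1/Q$ and $\omega^2:=\Delta^2+2d/\ell$, so that $\I=\Delta^4/(8\omega^2)$. The condition $s^2\ge Q^2\Psi$ gives
\begin{equation}\label{eq:small}
k\le\Psi\le\eta^2\Delta^2,\qquad k\omega^2\le3\eta^2\Delta^4,\qquad\I\ge Q^2k/24 .
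\end{equation}
We also use $L_\ell\le L_{\ell/2}\le2k$ and $8ek\le e^{2k}$. The proof has four steps, whose lemmas are proved in Sections~\ref{sec:init}--\ref{sec:thin}.

\subsection*{Step 1: reduction to one round}

The \emph{loss} of a family of disjoint sets $S_1,\dots,S_k$ is
\[
\sum_a\sum_{j\in S_a}\frac{\Delta_{\sigma^*(j)a}^2}{\Delta^2}+\Big|[n]\setminus\bigcup_aS_a\Big| .
\]
It is at least the number of points that are mislabeled or unassigned.

\begin{lem}\label{lem:init}
If $Q$ exceeds a universal constant, Algorithm~\ref{alg:init} returns $k$ disjoint sets which, suitably numbered, have loss less than $\eta^2\ell$.
\end{lem}

Call a level $t$ \emph{contracting} if, from every family of loss less than $2t$, the round at level $t$ proposes a labeling of loss less than $t$. We claim that, for any $t_*>0$,
\begin{equation}\label{eq:reduce}
\text{if all levels $t\ge t_*$ are contracting, then }\err(\sh,\sigma^*)\le8t_*/n .
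\end{equation}
Indeed, the largest level exceeds $\eta^2\ell/2$. By induction, each round with $t\ge t_*$ starts with loss less than $2t$, alters fewer than $3t$ labels, and is accepted. If no level lies below $t_*$, the final loss is less than $1$; this includes the case of no levels, where $\eta^2\ell<1$. Otherwise let $t$ be the largest level below $t_*$. The loss before that round is less than $2t$, and by the stopping rule the remaining rounds alter at most $6t$ labels in total. This proves \eqref{eq:reduce}.

Now fix a level $t$ and a family of loss less than $2t$. Put $q:=Qt$, and note that $2t\le q\le\eta\ell$ and $\ell\ge Q^2$. We assume that $L_t\le M\I$ for a constant $M\ge1$, so that
\begin{equation}\label{eq:level}
\Delta\sqrt{L_t}\le\omega\sqrt{L_t}\le\sqrt M\Delta^2 .
\end{equation}
We take $M=1$ for Theorem~\ref{thm:general} and $M=32/\eps$ for Theorem~\ref{thm:sharp}. In the rest of this section, $C$ may depend on $M$ but never on $Q$.

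The new loss will be bounded by the following \emph{counting rule}. Suppose that $\|z\|_{(t)}<\Delta^2$, and that each $j$ in a set $T$ receives a wrong label $a$ with $\Delta_{\sigma^*(j)a}^2\le z_j$. Then $|T|<t$, and so $T$ contributes at most $t\|z\|_{(t)}/\Delta^2$ to the loss.

\subsection*{Step 2: structure of the scores and weights}

For a probability vector $p$ let $\beta(p):=\sum_ip_i\alpha_i\zeta_i$.

\begin{lem}\label{lem:score}
Let $p$ be a probability vector on $S_a$ with entries at most $1/q$. Put $v:=p-p\circ p$ and $\delta_j:=\Delta_{\sigma^*(j)a}$. Then for all $j\in[n]$ we have $1-3\eta\le Z_j(p)\le1$ and
\[
\Big|D_j(p)-\|h_j-\mu_a\|^2+\frac{2(Wv)_j}{Z_j(p)}\Big|\le C\Big[(\eta\Delta+\beta(p))(\eta\Delta+\delta_j)+\eta\Delta\alpha_j\zeta_j+|p^\top Wp|\Big].
\]
\end{lem}

Write $v^a:=p^a-p^a\circ p^a$. The next lemma says that the weights cancel the radii.

\begin{lem}\label{lem:weights}
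Each $p^a$ has entries at most $1/q$. There are $\lambda_a\in[0,(1-2\eta)^{-2}]$ and $\chi^a\in[0,1]^n$, with $\chi^a$ zero outside $S_a$ and equal to $1$ at all but at most $q$ points of $S_a$, such that $\kappa_a:=\lambda_aR_a/\ell$ satisfies
\[
\|p^a\circ r-\kappa_a\chi^a\|_1\le C\eta\Delta,\qquad\|(p^a-v^a)\circ r\|_1\le C\eta\omega,\qquad\kappa_a\sqrt\ell\le C\omega .
\]
Moreover, the vectors $c^a:=\kappa_a(\chi^a-\one_a)$ satisfy
\[
\|c^a\|\le C\sqrt\eta\,\omega,\qquad\Big(\frac1t\sum_a\|c^a\|_{[a]}^2\Big)^{1/2}\le C\eta\Delta^2 .
\]
\end{lem}

As a result, the analogue of \eqref{eq:z} for the weighted averages has no term $\sqrt{kd/t}$.

\begin{lem}\label{lem:inter}
Let $w^a=p^a$ for all $a$, or $w^a=v^a$ for all $a$. Then for every $t'\in[t,n]$,
\[
\Big\|\max_a|K(w^a\circ r)|\Big\|_{(t')}\le C\big(\omega\sqrt{L_{t'}}+\eta\Delta^2\big).
\]
\end{lem}

Put $\beta:=\max_a\beta(p^a)$, $\psi:=\max_a|(p^a)^\top Wp^a|$ and $z^a:=K(v^a\circ r)$. Suppose that $j\in C_b^*$ receives the label $a\ne b$. Then $D_j(p^a)\le D_j(p^b)$, while
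\[
\|h_j-\mu_a\|^2-\|h_j-\mu_b\|^2=\Delta_{ab}^2-2\ip{\gt_j}{\mu_a-\mu_b}.
\]
Lemma~\ref{lem:score} and \eqref{eq:WK} therefore give the basic inequality
\begin{equation}\label{eq:basic}
\Delta_{ab}^2\le2\alpha_j\Big[\ip{g_j}{\mu_a-\mu_b}+\frac{z_j^a}{Z_j(p^a)}-\frac{z_j^b}{Z_j(p^b)}\Big]+C\big[(\eta\Delta+\beta)\Delta_{ab}+\eta\Delta\zeta_j+\psi\big].
\end{equation}

\subsection*{Step 3: general noise}

Let $M=1$, and suppose that $L_t\le c_0\I$ for a small universal $c_0\in(0,1)$. Then $\Delta\sqrt{L_t}\le\omega\sqrt{L_t}\le\sqrt{c_0}\Delta^2$. The entries of $p^a$ are at most $1/t$, so (E3), \eqref{eq:WK} and Lemma~\ref{lem:inter} give
\[
\beta\le\|\zeta\|_{(t)}\le C\sqrt{c_0}\,\Delta,\qquad\psi\le\max_a\|K(p^a\circ r)\|_{(t)}\le C(\sqrt{c_0}+\eta)\Delta^2 .
\]
For small $c_0$ and $\eta$, inequality \eqref{eq:basic} then implies $\Delta_{ab}^2\le z_j$, where $z:=C(\zeta\circ\zeta+\max_{a'}|z^{a'}|)$. By (E3) and Lemma~\ref{lem:inter},
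\[
\|z\|_{(t)}\le C(\sqrt{c_0}+\eta)\Delta^2<\Delta^2 .
\]
The counting rule shows that level $t$ is contracting. This applies to every level $t\ge enk\,e^{-c_0\I}$. By \eqref{eq:reduce} and \eqref{eq:small}, for large $Q$,
\[
\err(\sh,\sigma^*)\le8ek\,e^{-c_0\I}\le e^{-c_0\I/2}.
\]
This proves Theorem~\ref{thm:general}.

\subsection*{Step 4: thin-shell noise}

Let $M=32/\eps$ and assume \eqref{eq:shell}. The weighted average of the perturbed noise now acts like a multiple of the plain average of the \emph{original} noise. Put
\[
\bar g_{a,j}:=\frac1\ell\sum_{i\in C_a^*\setminus\{j\}}g_i,\qquad\lambda_*:=(1-2\eta)^{-2}(1-3\eta)^{-1}\le1+C\eta .
\]

\begin{lem}\label{lem:thin}
There is a vector $\xi\ge0$ with $\|\xi\|_{(t)}\le C\sqrt\eta\,\Delta^2$ such that, whenever $j\in C_b^*$ receives a label $a\ne b$, there are $\lambda,\lambda'\in[0,\lambda_*]$ with
\begin{equation}\label{eq:margin}
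(1-C\eta)\Delta_{ab}^2\le2\ip{\gt_j}{\mu_a-\mu_b+\lambda\bar g_{a,j}-\lambda'\bar g_{b,j}}+\xi_j .
\end{equation}
If $\Delta^2\ge Q^2d/\ell$, one can take $\lambda=\lambda'=0$.
\end{lem}

Take $\eta$ small in terms of $\eps$. By the counting rule, the mislabeled points with $\xi_j\ge\eps\Delta_{ab}^2/20$ contribute at most $t/2$ to the new loss. Every other mislabeled point satisfies
\begin{equation}\label{eq:hard}
2\ip{\gt_j}{\mu_a-\mu_b+\lambda\bar g_{a,j}-\lambda'\bar g_{b,j}}\ge(1-\eps/10)\Delta_{ab}^2 .
\end{equation}
It remains to show that these points contribute less than $t/2$.

\paragraph{Part (a).} Here $\lambda=\lambda'=0$. Let $O$ be the set of points $j$ such that $2(1+\eps)\phi_{ja}\ge\Delta_{\sigma^*(j)a}^2$ for some $a\ne\sigma^*(j)$. Moving each of them to such a label does not increase $\mathrm{cost}_{1+\eps}$, so $2|O|/n\le\IP(1+\eps)$.

A point satisfying \eqref{eq:hard} lies in $O$ and has $\Delta_{ab}^2\le16\zeta_j^2$. Suppose that $|O|\le t':=t/C'$, where $C'$ is a large constant depending on $\eps$. By (E3), these points contribute at most
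\[
\frac{Ct'L_{t'}}{\Delta^2}\le\frac{Ct\,(M+\log C')}{C'}<\frac t2 .
\]
So all levels $t\ge\max\{C'|O|,\ enk\,e^{-M\I}\}$ are contracting. In the present regime $\I\ge\Delta^2/16$, and hence $8ek\,e^{-M\I}\le e^{-\Delta^2/\eps}$. Part (a) follows from \eqref{eq:reduce}.

\paragraph{Part (b).} The left side of \eqref{eq:hard} is affine in $(\lambda,\lambda')$, and the right side is positive. So \eqref{eq:hard} implies the same inequality with $g_j$ in place of $\gt_j$, for some $\lambda,\lambda'\in\{0,\lambda_*\}$. This removes the adversary from the problem.

Fix one of the at most $4nk$ tuples $(j,a,\lambda,\lambda')$ of this kind, with $b=\sigma^*(j)$. The vector $y:=\lambda\bar g_{a,j}-\lambda'\bar g_{b,j}$ is independent of $g_j$ and is $\lambda_*\sqrt{2/\ell}$-sub-Gaussian. Since $\log n/\ell\le k$, Lemma~\ref{lem:HKZ} and the scalar sub-Gaussian tail bound give, with probability at least $1-2n^{-10}$,
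\[
\|y\|\le\lambda_*\sqrt{2d/\ell}+C\sqrt k,\qquad\ip{y}{\mu_a-\mu_b}\le C\sqrt k\,\Delta_{ab}.
\]
By \eqref{eq:small}, these imply
\begin{equation}\label{eq:norm}
\|\mu_a-\mu_b+y\|^2\le(1+C\eta)(\Delta_{ab}^2+2d/\ell).
\end{equation}
Thus \eqref{eq:norm} holds for all tuples, except with probability $8n^{-8}$.

Call a tuple \emph{bad} if \eqref{eq:norm} holds and $2\ip{g_j}{\mu_a-\mu_b+y}\ge(1-\eps/10)\Delta_{ab}^2$. Put $x:=\Delta_{ab}^2/\Delta^2\ge1$. Conditioning on $y$, we see that the tuple is bad with probability at most
\[
\exp\Big[-\frac{(1-\eps/10)^2\Delta_{ab}^4}{8(1+C\eta)(\Delta_{ab}^2+2d/\ell)}\Big]\le e^{-(1-\eps/4)\I x}.
\]
The function $xe^{-(1-\eps/4)\I x}$ decreases on $[1,\infty)$ by \eqref{eq:small}. So the sum of $x$ over all bad tuples has expectation at most $4nk\,e^{-(1-\eps/4)\I}$. By Markov's inequality, the sum is at most $nk\,e^{-(1-\eps/2)\I}$, except with probability $4e^{-\eps\I/4}$.

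This sum does not depend on $\alpha$, on $t$ or on the family $(S_a)$. For every level $t\ge t_*:=enk\,e^{-(1-\eps/2)\I}$ it is at most $t/e<t/2$, and $L_t\le\I$. All these levels are therefore contracting, and \eqref{eq:reduce} and \eqref{eq:small} give
\[
\err(\sh,\sigma^*)\le8ek\,e^{-(1-\eps/2)\I}\le e^{-(1-\eps)\I}.
\]
This proves Theorem~\ref{thm:sharp}.

\subsection{Proof of Lemma \ref{lem:init}}\label{sec:init}

We use the notation of Section~\ref{sec:proofsdp} with $Y=\Yh$. If $\theta>0$, then \eqref{eq:gainbound} gives $\Lambda\le C_1(\theta L_\theta+\sqrt{kd\theta})$ for a universal $C_1$. For every real $x$,
\[
\theta L_\theta\le\theta x+nke^{-x},\qquad C_1\sqrt{kd\theta}\le\theta\Delta^2/4+C_1^2kd/\Delta^2.
\]
Take $x=\Delta^2/(4C_1)$, and use $\theta\Delta^2\le\Lambda$ and $e^{-x}\le1/x$. We obtain
\[
\theta\le\frac{\Lambda}{\Delta^2}\le\frac{C(kd+nk)}{\Delta^4}\le\frac{C\ell\Psi^2}{\Delta^4}\le C\eta^4\ell ,
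\]
which is also true when $\theta=0$.

Call $j$ \emph{good} if $\theta_j\le1/16$, that is, if its row is within $\ell/8$ of $\one_{\sigma^*(j)}$. At most $16\theta<\ell/2$ points are not good. So every cluster has more than $\ell/2$ good points, and every good point is popular.

The ball of a popular point contains a good point, so its row is within $3\ell/8$ of some $\one_a$. Two popular rows are at most $3\ell/4$ apart if they have the same $a$, and at least $5\ell/4$ apart otherwise. Hence exactly one popular point is selected for each $a$.

Let $S_a$ be the ball of radius $\ell/2$ around that point. It contains all good points of $C_a^*$. Each $j\in S_a$ has its row within $7\ell/8$ of $\one_a$, so $X_{ja}\ge9/16$. The sets are therefore disjoint, and their loss is at most $2\Lambda/\Delta^2+16\theta\le C\eta^4\ell<\eta^2\ell$. \qed

\subsection{Proof of Lemma \ref{lem:score}}

We have $Z_j(p)=\sum_{i\ne j}p_i(1-p_i-p_j)$ and $p_i\le\eta$, which gives the bounds on $Z_j(p)$.

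Let $y_i:=h_i-\mu_a$, and let $\Gamma$ have zero diagonal and entries $\Gamma_{ij}:=\ip{y_i}{y_j}$ for $i\ne j$. For distinct $i,i',j$,
\[
\ip{h_j-h_i}{h_j-h_{i'}}=\|y_j\|^2-\Gamma_{ji}-\Gamma_{ji'}+\Gamma_{ii'}.
\]
Summed against $p_ip_{i'}$, each of $\Gamma_{ji}$ and $\Gamma_{ji'}$ gives $(\Gamma v)_j-p_j(\Gamma p)_j$, and $\Gamma_{ii'}$ gives $p^\top\Gamma p-2p_j(\Gamma p)_j$. Hence
\[
D_j(p)=\|y_j\|^2+\frac{p^\top\Gamma p-2(\Gamma v)_j}{Z_j(p)}.
\]
Since $y_i=\gt_i+\mu_{\sigma^*(i)}-\mu_a$, we have $|\Gamma_{ij}-W_{ij}|\le\delta_i\delta_j+\delta_i\alpha_j\zeta_j+\delta_j\alpha_i\zeta_i$. Each $\delta_i$ is zero or at least $\Delta$, so the bound on the loss gives
\begin{equation}\label{eq:contam}
\sum_ip_i\delta_i\le\frac1{q\Delta}\sum_{i\in S_a}\delta_i^2\le2\eta\Delta .
\end{equation}
As $0\le v\le p$, it follows that
\[
|((\Gamma-W)v)_j|\le2\eta\Delta(\delta_j+\alpha_j\zeta_j)+\beta(p)\delta_j,\qquad|p^\top(\Gamma-W)p|\le4\eta^2\Delta^2+4\eta\Delta\beta(p).
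\]
Substituting these bounds proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:weights}}

Fix $a$ and put $\delta_j:=\Delta_{\sigma^*(j)a}$. Since $|S_a\triangle C_a^*|\le2t$, we have $\ell/2\le|S_a|\le2\ell$.

\paragraph{The radii.} We apply Lemma~\ref{lem:score} to the uniform vector $p=\bar p^{\,a}$, whose entries are at most $2/\ell\le1/q$. By (E1), (E3) and \eqref{eq:small},
\[
\beta(p)\le\|\zeta\|_{(\ell/2)}\le C\eta\Delta,\qquad|p^\top Wp|\le C\Psi\le C\eta^2\Delta^2.
\]
Since $W_{ji}=r_j\alpha_iK_{ij}$, we also have $|(Wv)_j|\le r_j\|Ke_j\|_{(\ell/2)}\le C\eta\Delta r_j$. Moreover $\alpha_j\zeta_j\le r_j$, and $\big|\|h_j-\mu_a\|^2-r_j^2\big|\le\delta_j^2+2\delta_jr_j$.

With $x:=\eta\Delta+\delta_j$, these bounds give $|\rho_j^2-r_j^2|\le Cx(x+r_j)$. If $r_j\ge x$, use $|\rho_j-r_j|\le|\rho_j^2-r_j^2|/r_j$. Otherwise use $|\rho_j-r_j|^2\le|\rho_j^2-r_j^2|$. In both cases
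\begin{equation}\label{eq:radii}
|\rho_j-r_j|\le C(\eta\Delta+\delta_j)\qquad(j\in S_a).
\end{equation}

\paragraph{The weights.} At least $q$ points share the largest weight in $p^a$, so its entries are at most $1/q$. On $S_a$ we can write $p_i^a\rho_i=\kappa'\chi_i^a$ with a scalar $\kappa'\ge0$. If $\varrho_a>0$, take $\chi_i^a=\min\{1,\rho_i/\varrho_a\}$. If $\varrho_a=0$, take $\kappa'=0$ and $\chi_i^a=1$. Set $\chi^a=0$ outside $S_a$. By \eqref{eq:radii}, and \eqref{eq:contam} applied to $p^a$,
\[
\|p^a\circ r-\kappa'\chi^a\|_1=\sum_{i\in S_a}p_i^a|r_i-\rho_i|\le C\eta\Delta .
\]
The set $S':=\{i\in C_a^*:\chi_i^a=1\}$ has at least $\ell-2t-q\ge(1-2\eta)\ell$ points. If $\kappa'>0$, then Cauchy--Schwarz, \eqref{eq:radii} and $r_i\le\bar r_i$ give
\[
1\ge\sum_{i\in S'}\frac{\kappa'}{\rho_i}\ge\frac{\kappa'|S'|^2}{\sum_{i\in S'}\rho_i}\ge\frac{\kappa'(1-2\eta)^2\ell}{R_a+C\eta\Delta}.
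\]
Define $\kappa_a:=\min\{\kappa',(1-2\eta)^{-2}R_a/\ell\}$, which has the required form. Then $0\le\kappa'-\kappa_a\le C\eta\Delta/\ell$. Since $\|\chi^a\|_1\le2\ell$, we get $\|p^a\circ r-\kappa_a\chi^a\|_1\le C\eta\Delta$.

\paragraph{The remaining bounds.} By (E2), $R_a\le\sqrt d+C\sqrt k$. Hence $\kappa_a\sqrt\ell\le C\omega$ and $\kappa_a\sqrt n\le C\Psi$. Since $\ell\ge Q^2$,
\[
\|(p^a-v^a)\circ r\|_1\le\max_ip_i^ar_i\le\kappa_a+C\eta\Delta\le C\eta\omega .
\]
The entries of $c^a$ are at most $\kappa_a$ in absolute value. At most $2q$ of them are nonzero in $C_a^*$. The numbers of nonzero entries outside $C_a^*$, summed over all $a$, total at most $2t\le q$. Therefore $\|c^a\|\le\kappa_a\sqrt{3q}\le C\sqrt\eta\,\omega$, and
\[
\frac1t\sum_a\|c^a\|_{[a]}^2\le3Qn\max_a\kappa_a^2\le CQ\Psi^2\le C\eta^3\Delta^4 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:inter}}

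Let $x^a:=w^a\circ r$ and $N:=\|\max_a|Kx^a|\|_{(t)}$. By Lemma~\ref{lem:weights}, $x^a=\kappa_a\one_a+c^a+f^a$ with $\|f^a\|_1\le C\eta\omega$, and $\|x^a\|\le C\omega$. Expanding the square gives
\[
\|Vx^a\|^2=\|x^a\|^2+\sum_jw_j^a\alpha_j(Kx^a)_j\le C\omega^2+N .
\]
So for $t'\in[t,n]$, property (E4) yields
\[
\Big\|\max_a|Kx^a|\Big\|_{(t')}\le C\sqrt{L_{t'}}\,(\omega+\sqrt N)+C\eta\Delta^2 .
\]
Taking $t'=t$ and using \eqref{eq:level}, we find $N\le C\Delta^2+C\Delta\sqrt N$. Hence $N\le C\Delta^2\le C\omega^2$. Substituting this into the last display proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:thin}}\label{sec:thin}

Define $\gamma^a\in\R^n$ by $\gamma_i^a:=\lambda_a(\chi_i^a-1)/\ell$ for $i\in C_a^*$, and $\gamma_i^a:=p_i^a\alpha_i$ for $i\notin C_a^*$. Then $\|\gamma^a\|_\infty\le1/q=\eta/t$ and $\|\gamma^a\|_1\le4q/\ell+2t/q\le6\eta$. Hence
\begin{equation}\label{eq:gamma}
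|\ip{\gamma^a}{z}|\le6\eta\|z\|_{(t)}\qquad\text{for all }z\in\R^n .
\end{equation}
By \eqref{eq:shell}, replacing $R_a/\ell$ by $\bar r_i/\ell$ on $C_a^*$ costs at most $2\eta\Delta$ in $\ell_1$ norm. Lemma~\ref{lem:weights} therefore gives
\begin{equation}\label{eq:flat}
\Big\|p^a\circ r-\Big(\frac{\lambda_a}{\ell}\one_a+\gamma^a\Big)\circ\bar r\Big\|_1\le C\eta\Delta,\qquad\|\gamma^a\circ\bar r-c^a\|_1\le C\eta\Delta .
\end{equation}

\paragraph{Bounding $\beta$ and $\psi$.} By \eqref{eq:gamma} and \eqref{eq:flat}, every $y\in\R^n$ satisfies
\begin{equation}\label{eq:test}
|\ip{p^a\circ r}{y}|\le2\|\bar r\circ y\|_{(\ell)}+6\eta\|\bar r\circ y\|_{(t)}+C\eta\Delta\|y\|_\infty .
\end{equation}
First choose $y\in[0,1]^n$ with $\bar r\circ y=\zeta$. The left side is then $\beta(p^a)$, so (E3), \eqref{eq:small} and \eqref{eq:level} give $\beta\le C\eta\Delta$.

Next choose $y_j:=\sum_ip_i^a\alpha_iK_{ij}$. The left side of \eqref{eq:test} is now $|(p^a)^\top Wp^a|$. We have $\bar r\circ y=K(p^a\circ r)$ and $|y_j|\le\|Ke_j\|_{(t)}\le C\Delta$. Lemma~\ref{lem:inter} with $t'=\ell$ and $t'=t$, together with \eqref{eq:small} and \eqref{eq:level}, gives
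\[
\psi\le C(\omega\sqrt k+\eta\Delta^2)\le C\eta\Delta^2.
\]

\paragraph{Approximating $z^a$.} Let $x^a:=\gamma^a\circ\bar r$ and $N':=\|\max_a|Kx^a|\|_{(t)}$. By \eqref{eq:flat} and Lemma~\ref{lem:weights}, $\|x^a\|\le C\sqrt\eta\,\omega$. By \eqref{eq:gamma},
\[
\|Vx^a\|^2=\|x^a\|^2+\ip{\gamma^a}{Kx^a}\le C\eta\omega^2+6\eta N' .
\]
Apply (E4) to the decomposition $x^a=c^a+(x^a-c^a)$. It gives
\[
N'\le C\sqrt{\eta L_t}\,(\omega+\sqrt{N'})+C\eta\Delta^2,
\]
so $N'\le C\sqrt\eta\,\Delta^2$ by \eqref{eq:level}.

Put $\bar x^a:=\one_a\circ\bar r/\ell$, so that $(K\bar x^a)_j=\ip{g_j}{\bar g_{a,j}}$. By \eqref{eq:flat} and Lemma~\ref{lem:weights}, the vector $v^a\circ r-\lambda_a\bar x^a-x^a$ has $\ell_1$ norm at most $C\eta\omega$. We apply (E4) to these vectors, treating each as an $f^a$. It follows that $z':=\max_a|z^a-\lambda_aK\bar x^a|$ satisfies
\[
\|z'\|_{(t)}\le N'+C\eta\omega\sqrt{L_t}\le C\sqrt\eta\,\Delta^2 .
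\]
Now \eqref{eq:basic} gives \eqref{eq:margin} with $\lambda=\lambda_a/Z_j(p^a)$, $\lambda'=\lambda_b/Z_j(p^b)$ and $\xi:=C(z'+\eta\Delta\zeta)$. The bound on $\|\xi\|_{(t)}$ follows from the last display, (E3) and \eqref{eq:level}.

\paragraph{The case $d/\ell\le\eta^2\Delta^2$.} Here $\|\bar x^a\|^2\le C\eta^2\Delta^2$ by (E2), and
\[
\|V\bar x^a\|^2\le\|\bar x^a\|^2+\|W^0\|_\op/\ell\le C\eta^2\Delta^2
\]
by (E1). Also $\|\bar x^a-(R_a/\ell)\one_a\|_1\le2\eta\Delta$ by \eqref{eq:shell}. So (E4) gives $\|\max_a|K\bar x^a|\|_{(t)}\le C\eta\Delta^2$. The terms of \eqref{eq:margin} that involve $\lambda$ and $\lambda'$ can therefore be absorbed into $\xi$. \qed

\section{Conclusion}\label{sec:conclusion}

We have shown that the term $kd/(ns^4)$ in semi-random clustering comes from averaging the points of a cluster with equal weights. The SDP incurs it, but remains accurate enough to start a reweighted rounding whose error has the exponential rate of the random model in every dimension.

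Several questions remain. We do not know whether the sharp constants of Theorem~\ref{thm:sharp} can be attained without the thin-shell condition. We have not tried to lower the linear dependence on $k$ in the SNR condition, or to treat unequal cluster sizes. It would also be interesting to find a single convex program with the guarantee of Theorem~\ref{thm:general}.

\appendix

\section{Proof of Proposition \ref{prop:event}}\label{app:event}

We use the following consequence of \cite[Theorem 2.1]{HKZ}.

\begin{lem}[Hsu, Kakade and Zhang]\label{lem:HKZ}
If $\xi$ is $\tau$-sub-Gaussian, $0\preceq\Sigma\preceq\Id$ and $z>0$, then $\xi^\top\Sigma\xi\le\tau^2(\sqrt{\Tr\Sigma}+\sqrt{2z})^2$ with probability at least $1-e^{-z}$.
\end{lem}

It suffices to treat integer $t\in[n]$. For real $t\ge1$ we pass to $\lfloor t\rfloor\ge t/2$, and for $t<1$ we use the bound at $t=1$. The function $tL_t$ increases on $[1,n]$, so $tL_t\ge\log n$ and
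\begin{equation}\label{eq:union}
\sum_{t=1}^ne^{2tL_t}e^{-13tL_t}\le n^{-10}.
\end{equation}
The main step is the following lemma.

\begin{lem}\label{lem:key}
Fix $x^0\in\R^n$ and a probability vector $\pi$ with positive entries. With probability at least $1-n^{-10}$, for all $t\in[n]$ and all $x=\kappa x^0+c$ with $\kappa\in\R$ and $c\in\R^n$,
\[
\|Kx\|_{(t)}\le C\sqrt{L_t}\,(\|Vx\|+\|x\|)+C\Big(\frac1t\sum_i\frac{c_i^2}{\pi_i}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Fix a set $T\subset[n]$ of size $t$, signs $(\epsilon_j)_{j\in T}$ and a subset $S\subset T$. There are at most $\binom nt4^t\le e^{2tL_t}$ such triples. Let $\Omega$ be diagonal, with entries $0$ on $S$, $2$ on $T\setminus S$ and $1$ outside $T$. The vector $\xi:=\sum_{j\in S}\epsilon_jg_j$ is $\sqrt t$-sub-Gaussian and independent of $V\Omega$.

Condition on $V\Omega$ and put $z:=13tL_t$. The matrix $\Sigma:=V\Omega\operatorname{diag}(\pi)\Omega V^\top$ has trace at most $4$. Let $\Pi$ be the orthogonal projection onto the span of $V\Omega x^0$ and the eigenvectors of $\Sigma$ with eigenvalue above $1/z$. Its rank is at most $4z+1$.

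Put $\Sigma':=(\Id-\Pi)\Sigma(\Id-\Pi)$. Then $0\preceq\Pi+z\Sigma'\preceq\Id$ and $\Tr(\Pi+z\Sigma')\le9z$. By Lemma~\ref{lem:HKZ} and \eqref{eq:union}, with probability at least $1-n^{-10}$ we have, for all $t$ and all triples,
\[
\|\Pi\xi\|^2+z\,\xi^\top\Sigma'\xi\le20tz .
\]
Since $(\Id-\Pi)V\Omega x^0=0$, Cauchy--Schwarz then gives, for every $x=\kappa x^0+c$,
\begin{equation}\label{eq:decoupled}
\ip{\xi}{V\Omega x}=\ip{\Pi\xi}{V\Omega x}+\ip{(\Id-\Pi)\xi}{V\Omega c}\le\sqrt{20t}\,\Big[\sqrt z\,\|V\Omega x\|+\Big(\sum_i\frac{c_i^2}{\pi_i}\Big)^{1/2}\Big].
\end{equation}

Given $x$, choose $T$ and the signs so that $\sum_{j\in T}\epsilon_j(Kx)_j=t\|Kx\|_{(t)}$. Average \eqref{eq:decoupled} over a uniformly random $S\subset T$. For $j\in T$, the average of $1_{\{j\in S\}}\Omega_{ii}$ is $1/2$ if $i\ne j$ and $0$ if $i=j$. So the left side averages to $t\|Kx\|_{(t)}/2$. The average of $\|V\Omega x\|^2$ is $\|Vx\|^2+\sum_{i\in T}x_i^2$, and Jensen's inequality completes the proof.
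\end{proof}

\paragraph{Proof of (E1).} Fix a unit vector $w\in\R^n$ and a set $S\subset[n]$. The vectors $\xi:=\sum_{i\in S}w_ig_i$ and $\xi':=\sum_{i\notin S}w_ig_i$ are independent and $1$-sub-Gaussian. By Lemma~\ref{lem:HKZ} and conditioning on $\xi'$,
\[
|\ip\xi{\xi'}|\le\sqrt{2z}\,(\sqrt d+\sqrt{2z})
\]
with probability at least $1-3e^{-z}$. Take $z=Cn$ and a union bound over all $S$ and over a $1/4$-net of at most $9^n$ vectors $w$. The number $w^\top W^0w$ is four times the average of $\ip\xi{\xi'}$ over $S$. Hence $\|W^0\|_\op\le C(n+\sqrt{nd})=C\ell\Psi$.

\paragraph{Proof of (E2).} Any concatenation of distinct $g_i$ is $1$-sub-Gaussian. The first two bounds follow from Lemma~\ref{lem:HKZ} with $z=10\log n$, since $\log n/\ell\le k$. For the third, apply the same lemma with $z=C(d+\log n)$ to the vector $(\ip{g_i}{w})_{i\in C_a^*}$, for each $w$ in a $1/4$-net of the unit sphere of $\R^d$.

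\paragraph{Proof of (E3).} Choose a set $T$ of size $t$ and, for each $j\in T$, a direction $w_j$ of the form $(\mu_a-\mu_b)/\Delta_{ab}$. There are at most $\binom ntk^{2t}\le e^{2tL_t}$ choices, and each vector $(\ip{g_j}{w_j})_{j\in T}$ is $1$-sub-Gaussian. Lemma~\ref{lem:HKZ} with $z=13tL_t$ and \eqref{eq:union} give $\|\zeta\circ\zeta\|_{(t)}\le CL_t$. The bound on $\|\zeta\|_{(t)}$ follows by Cauchy--Schwarz.

Lemma~\ref{lem:key} with $x=x^0=e_i$ gives $\|Ke_i\|_{(t)}\le C\sqrt{L_t}$ for each $i$. The bound on $\|Kf\|_{(t)}$ follows by the triangle inequality.

\paragraph{Proof of (E4).} For each $a$, apply Lemma~\ref{lem:key} with $x^0=\one_a$ and $\pi=\frac1{2\ell}\one_a+\frac1{2n}\one$ to the vector $x^a-f^a$, and apply (E3) to $f^a$. With $H:=\max_a(\|Vx^a\|+\|x^a\|+\|f^a\|_1)$, we get for all $m\in[n]$
\[
m\|Kx^a\|_{(m)}\le CHm\sqrt{L_m}+C\sqrt m\,\|c^a\|_{[a]} .
\]
Split the $t$ largest entries of $\max_a|Kx^a|$ according to the maximizing $a$, into groups of sizes $t_a$. Sum the last display with $m=t_a$ over the nonempty groups. We have
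\[
\sum_at_aL_{t_a}=tL_t+\sum_at_a\log(t/t_a)\le t(L_t+\log k)\le2tL_t.
\]
By Cauchy--Schwarz, the sum is at most $CHt\sqrt{L_t}+C\sqrt t\,\big(\sum_a\|c^a\|_{[a]}^2\big)^{1/2}$. Dividing by $t$ gives (E4).

In total we have used at most $n+3k+3$ events, each failing with probability at most $n^{-10}$. The overall failure probability is below $n^{-2}$. \qed

\section{Proof of Fact \ref{fact:shell}}\label{app:shell}

With $\tau=1$, the norm $\|g_i\|$ is a $1$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, the vector $(\|g_i\|-\E\|g_i\|)_{i\in C_a^*}$ is $1$-sub-Gaussian. The expectations are equal within a cluster, and $R_a$ minimizes the sum of squared deviations. So Lemma~\ref{lem:HKZ} with $z=2\log n$ gives, with probability at least $1-n^{-2}$,
\[
\Big(\frac1\ell\sum_{i\in C_a^*}(\|g_i\|-R_a)^2\Big)^{1/2}\le1+2\sqrt{\frac{\log n}\ell}\le1+2\sqrt{k/e}\le2\sqrt k\le\frac{2\Delta}Q .
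\]
Cauchy--Schwarz and a union bound over $a$ finish the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{AFW} E.~Abbe, J.~Fan and K.~Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Annals of Statistics}, 50, 2022.

\bibitem{AL} A.~Amini and E.~Levina. On semidefinite relaxations for the block model. \emph{Annals of Statistics}, 46, 2018.

\bibitem{AV} P.~Awasthi and A.~Vijayaraghavan. Clustering semi-random mixtures of Gaussians. In \emph{ICML}, 2018. arXiv:1711.08841.

\bibitem{CY26} J.~Chen and Y.~Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

\bibitem{CQ} S.~X.~Chen and Y.-L.~Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics}, 38, 2010.

\bibitem{CY21} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Transactions on Information Theory}, 67, 2021.

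\bibitem{FC} Y.~Fei and Y.~Chen. Hidden integrality and semirandom robustness of SDP relaxation for sub-Gaussian mixture model. \emph{Mathematics of Operations Research}, 2022. arXiv:1803.06510.

\bibitem{GZ} C.~Gao and A.~Y.~Zhang. Iterative algorithm for discrete structure recovery. \emph{Annals of Statistics}, 50, 2022.

\bibitem{GV} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Mathematical Statistics and Learning}, 1, 2018. arXiv:1807.07547.

\bibitem{HKZ} D.~Hsu, S.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.

\bibitem{JYK} S.~Jana, K.~Yang and S.~Kulkarni. Adversarially robust clustering with optimality guarantees. arXiv:2306.09977, 2023.

\bibitem{LZ} Y.~Lu and H.~H.~Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

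\bibitem{Nd} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics}, 50, 2022.

\bibitem{PW} J.~Peng and Y.~Wei. Approximating $k$-means-type clustering via semidefinite programming. \emph{SIAM Journal on Optimization}, 18, 2007.

\bibitem{We} E.~Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum. \emph{T\^ohoku Mathematical Journal}, 43, 1937.

\bibitem{ZZF} P.~Zhao, D.~Zhuang and L.~Feng. Sparse $K$-spatial-median clustering for high-dimensional data. arXiv:2605.00598, 2026.

\end{thebibliography}

\end{document}
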